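# Conditional distribution estimation in the single index model: the price of choosing the kernel from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimator of the conditional distribution function in the single functional index model when the kernel is chosen after seeing the data. The observations are i.i.d., the index is fixed, and the projected covariate has no atoms. At a fixed point, under a Hölder condition and undersmoothing, the largest studentized error over all decreasing kernels is asymptotically normal after recentring. Our main result gives the leading constant of the largest normalized stochastic error over all curves, responses and decreasing kernels. For bandwidths $n^{o(1)}$, under a continuity condition at one conditional median, this error is asymptotic to $\sqrt{\log n}$. That is $\sqrt2$ times its value for one kernel with a free bandwidth. Polynomial bandwidths are covered when the projected covariate has a bounded density. As applications, we obtain confidence intervals and bands, and show that unimodal least squares in standard Gaussian noise has risk $(1+3\sqrt3+o(1))\log n$ at a constant signal.

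**Key words and phrases:** single functional index model, conditional distribution, kernel selection, confidence band, branching random walk, unimodal regression

**Mathematics Subject Classification:** 62G08, 62G15, 62G20, 60G70

## 1 Introduction

Single functional index models let a curve act on a response through one projection, which brings functional data within reach of one-dimensional smoothing. Ait-Saïdi *et al.* (2008) studied the cross-validated choice of the index. Attaoui *et al.* (2011) obtained rates for the conditional density estimator, and Ling and Xu (2012) proved its asymptotic normality. Hamdaoui *et al.* (2017) considered the conditional distribution function and proposed a studentized normal confidence interval. They allow any smooth decreasing kernel, and their normalization is computed from the weights, so their interval can be written down for every such kernel. We ask how much it must be widened if the kernel is selected after looking at the data.

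The corresponding question for the bandwidth is well understood. Einmahl and Mason (2005) proved rates that are uniform in the bandwidth, and Armstrong and Kolesár (2018) found critical values that allow bandwidth selection. For standard Gaussian noise, scanning over all locations and window widths gives a maximum asymptotic to $\sqrt{2\log n}$; see Siegmund and Venkatraman (1995) and Dümbgen and Spokoiny (2001). Recently, Portier (2026) gave bands valid at all locations and bandwidths through an inequality for VC-subgraph classes. These results do not cover the class of all decreasing kernels, which is not of VC type.

At one location, optimizing over decreasing kernels amounts to isotonic regression, and Groeneboom and Pyke (1983) proved normal limits for statistics of this kind. Optimizing over the location as well is related to unimodal regression. There, Bellec (2018), Chatterjee and Lafferty (2019) and Flammarion *et al.* (2019) obtained risk bounds of order $\log n$ at a constant signal. To our knowledge, the constant has not been determined.

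The main contribution of this paper is the leading constant of the largest error over curves, responses and kernels (Theorem 2). We assume i.i.d. data, a fixed index, an atomless projected covariate, and continuity of the conditional distribution at one median point. On the scale of unit noise variance, and for bandwidths $n^{o(1)}$, the familiar $2\log n$ becomes $4\log n$. It becomes $3\sqrt3\log n$ if the two halves of the kernel are chosen separately. The reason is that one decreasing kernel can collect fluctuations from every scale, so the maximum behaves like that of a branching random walk. Our lower bound borrows coarse graining and comparison with a tree from the theory of log-correlated fields; see Bramson and Zeitouni (2012) and Kistler (2015). The result at a fixed point (Theorem 1) is simpler: it transfers a known Gaussian law to the estimator.

Section 2 presents the model and the assumptions. Section 3 contains the main results and their applications. The technical lemmas are proved in Section 4.

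## 2 Model and assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Fix $\theta\ne0$ and put $U=\langle X,\theta\rangle$ and $U_i=\langle X_i,\theta\rangle$. A curve $x$ enters only through $t=\langle x,\theta\rangle$, so we write
$$F(t,y)=F(\theta,y,x)=\mathbb P(Y\le y\mid U=t),\qquad \phi_t(h)=\mathbb P(|U-t|\le h).$$

Let $\mathcal K$ be the class of kernels that vanish outside $[0,1]$ and are $C^1$ on $[0,1]$, with $K'<0$ and $K(1)>0$. These are the kernels of assumption (H4) in Hamdaoui *et al.* (2017). We consider three kinds of weights.

* *Symmetric:* $K_i=K(|t-U_i|/h_K)$.
* *One-sided:* $K_i=K((t-U_i)/h_K)$.
* *Two-piece:* $K_i=K^-((t-U_i)/h_K)$ if $U_i\le t$, and $K_i=K^+((U_i-t)/h_K)$ otherwise. Here $K=(K^-,K^+)$ ranges over $\mathcal K^2$.

The first two both appear in that paper. Put $q=1$ for them and $q=2$ for the third. For a distribution function $H$, and with $0/0=0$, define
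$$\widehat F_K(t,y)=\frac{\sum_iK_i\,H((y-Y_i)/h_H)}{\sum_iK_i},\qquad \nu_K(t)=\frac{(\sum_iK_i)^2}{\sum_iK_i^2}.$$
The effective sample size $\nu_K$ is the factor $n\widehat\phi\,\widehat C_1^2/\widehat C_2$ in their studentized statistic. With $\overline F_K=\mathbb E(\widehat F_K\mid U_1,\dots,U_n)$, our main object is
$$\Delta_n=\sup_{t,y}\ \sup_K\ \sqrt{\nu_K(t)}\,\big|\widehat F_K(t,y)-\overline F_K(t,y)\big|. \tag{1}$$
A kernel with a smaller bandwidth is a pointwise limit of members of $\mathcal K$, so (1) also covers all bandwidths below $h_K$. For comparison, let $\Delta_n(K)$ be the same supremum for one fixed $K$, taken over $t$, $y$ and all bandwidths $h\le h_K$.

We use the following assumptions.

**(A1)** The law of $U$ has no atoms.

**(A2)** $h_K=n^{a-1+o(1)}$ for some $a\in(0,1]$. If $a<1$, then $U$ has a bounded density.

**(A3)** $h_H\to0$, and $F$ is continuous at some point $(t_0,y_0)$ with $F(t_0,y_0)=1/2$ and $t_0$ in the support of $U$.

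**(A4)** For some $b_1,b_2>0$, we have $\int|v|^{b_2}dH(v)<\infty$ and, for all arguments,
$$|F(t,y)-F(t',y')|\le C\big(|t-t'|^{b_1}+|y-y'|^{b_2}\big).$$
In this case we put $\delta_n=h_K^{b_1}+h_H^{b_2}$.

**Comments on the assumptions.** For $a=1$ the law of $U$ may be singular, and no limit is required of $\phi_t(uh)/\phi_t(h)$. Assumption (A3) serves only for lower bounds. Assumption (A4) is used only when the estimator is centred at $F$. Conditions (H6)(i) and (H7)(ii) of Hamdaoui *et al.* (2017) are incompatible as printed, and we use none of the limit theorems of that paper.

## 3 Main results: the largest error over all kernels

We argue conditionally on $U_1,\dots,U_n$, so the $Y_i$ are independent. The letter $g$ denotes a standard normal vector, and $\|\cdot\|$ is the Euclidean norm. Let $\eta_i(y)$ be $H((y-Y_i)/h_H)$ minus its conditional mean. For $w=(K_i)_i$,
$$\sqrt{\nu_K}\,(\widehat F_K-\overline F_K)=w\cdot\eta(y)/\|w\|. \tag{2}$$

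Let $\mathcal C_N=\{w\in\mathbb R^N:w_1\ge\dots\ge w_N\ge0\}$ and
$$T(z)=\max\{w\cdot z:\ w\in\mathcal C_N,\ \|w\|\le1\}.$$
The function $T$ is convex and nonnegative, and it does not decrease when coordinates are appended. Moreover,
$$T(z)^2=\max_{w\in\mathcal C_N}\big(2\,w\cdot z-\|w\|^2\big). \tag{3}$$
We often use Abel's inequality: $|w\cdot z|\le w_1\max_l|z_1+\dots+z_l|$ for $w\in\mathcal C_N$.

Two known results are needed. The first combines the chi-bar-square formula (McCoy and Tropp, 2014) with the intrinsic volumes of $\mathcal C_N$. Their generating function is $\prod_{k\le N}(s+2k-1)/(2k)$; see Kabluchko *et al.* (2017).

**Lemma 1** *For $g\in\mathbb R^N$, the variable $T(g)^2$ has the law of $\sum_{k\le N}B_kg_k^2$, where the $B_k$ are independent Bernoulli$(1/(2k))$ variables, independent of $g$. Hence, for $\beta<1$,*
$$\mathbb Ee^{\beta T(g)^2/2}=\prod_{k=1}^N\Big(1+\frac{\kappa(\beta)}k\Big),\qquad \kappa(\beta)=\frac12\Big(\frac1{\sqrt{1-\beta}}-1\Big). \tag{4}$$

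For $0<\beta<1$, the product in (4) is at most $(eN)^{\kappa(\beta)}$.

**Lemma 2** (Sakhanenko, 1985; see also Shao, 1995) *Let $p>2$, and let $z_k$ be independent and centred, with standard deviations $\sigma_k$. They can be coupled with $g$ so that*
$$\mathbb E\max_l\Big|\sum_{k\le l}(z_k-\sigma_kg_k)\Big|^p\le C_p\sum_k\mathbb E|z_k|^p.$$

### 3.1 A fixed point

**Theorem 1** *Use symmetric weights and assume (A1) and (A4). Fix $t,y$ with $\sigma^2=F(t,y)(1-F(t,y))>0$, and let $N=\#\{i:|U_i-t|\le h_K\}$. If $n\phi_t(h_K)\to\infty$ and $n\phi_t(h_K)\delta_n^2\to0$, then, for either sign,*
$$\sup_{K\in\mathcal K}\ \pm\frac{\sqrt{\nu_K(t)}}{\sigma}\big(\widehat F_K(t,y)-F(t,y)\big)-\sqrt{\tfrac12\log N}\ \xrightarrow{\ \mathcal D\ }\ \mathcal N\big(0,\tfrac34\big).$$

**Proof.** We use the following lemma.

**Lemma 3** *Let $z_1,\dots,z_N$ be independent and centred, with $|z_k|\le1$ and standard deviations within $\delta$ of $\sigma\le1$. They can be coupled with $g$ so that $\mathbb E|T(z)^2-\sigma^2T(g)^2|\le C(1+\delta\log(2N))$.*

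We have $N/(n\phi_t(h_K))\to1$ in probability. By (A4), $|\overline F_K-F|\le C\delta_n$. Since $\nu_K\le N$, the bias is negligible uniformly in $K$.

List the observations of the window by increasing distance from $t$, and let $z$ be the resulting vector of the $\pm\eta_i(y)$. The distances are almost surely distinct, so the weight vectors are dense in $\mathcal C_N$. Thus the positive part of the supremum of $\pm$(2) is $T(z)$.

Applying (A4) with the distribution functions $H$ and $H^2$ shows that each $z_k$ has standard deviation $\sigma+O(\delta_n)$. Lemma 3 then gives $T(z)^2/\sigma^2=T(g)^2+O_{\mathbb P}(1)$. By Lemma 1 and Lyapunov's theorem, $T(g)^2$ is asymptotically normal, with mean $\frac12\log N+O(1)$ and variance $\frac32\log N+O(1)$. The delta method completes the proof. $\square$

### 3.2 All curves and all responses

For $0<r\le2$, define
$$c(r)=\min_{0<\beta<1}\frac{2(1+r\kappa(\beta))}{\beta}=\min_{0<s<1}\frac{2+r(s^{-1}-1)}{1-s^2}. \tag{5}$$
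Then $c(r)>2$. In particular,
$$c(1)=\min_s\frac1{s(1-s)}=4,\qquad c(2)=\min_s\frac2{s(1-s^2)}=3\sqrt3.$$

**Theorem 2** *Assume (A1)–(A3).*

*(i) For each of the three kinds of weights,*
$$\frac{\Delta_n}{\sqrt{\log n}}\ \xrightarrow{\ \mathbb P\ }\ \frac12\sqrt{c(qa)}.$$
*For $a=1$, the limit is $1$ for symmetric or one-sided weights and $3^{3/4}/2$ for two-piece weights.*

*(ii) For symmetric or one-sided weights and each fixed $K\in\mathcal K$,*
$$\frac{\Delta_n(K)}{\sqrt{\log n}}\ \xrightarrow{\ \mathbb P\ }\ \frac1{\sqrt2}.$$

*The upper bounds in (i) and (ii) hold without (A3).*

**Proof.** Relabel the observations so that the values of $U_i$ are $u_1<\dots<u_n$. Put $\xi_i(y)=\mathbf 1\{Y_i\le y\}-F(u_i,y)$. Then
$$\eta(y)=\int\xi(y-h_Hv)\,dH(v),$$
so it is enough to prove the upper bounds with $\xi$ in place of $\eta$.

Let $\overline N$ be the largest number of observations in a window $[t-h_K,t+h_K]$. If $a=1$, we use $\overline N\le n$. If $a<1$, then $\overline N=O_{\mathbb P}(nh_K)$ by Chernoff's bound, because every nonempty window lies within $2h_K$ of an observation.

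A *chain* is a sequence of distinct indices each of whose initial segments is an interval of integers. We attach $q$ chains to each $t$.

* For symmetric weights, list the $\overline N$ nearest observations by distance from $t$, breaking ties to the left.
* For one-sided weights, list the $\overline N$ nearest observations in $(-\infty,t]$, or all of them if there are fewer.
* For two-piece weights, add the corresponding chain in $(t,\infty)$.

Call $w\in\mathbb R^n$ *adapted to $t$* if it is nonnegative, vanishes off these chains, and is nonincreasing along each. Every kernel weight vector is adapted. Conversely, when the distances to $t$ are distinct, every adapted vector supported in the window is a limit of kernel weight vectors. Almost surely, the distances are distinct for each $t=u_i$.

Let $T_t(z)^2$ be the sum, over the chains of $t$, of $T^2$ evaluated on $z$ along the chain. Then $w\cdot z\le T_t(z)$ for every adapted $w$ with $\|w\|\le1$. The proof rests on three lemmas.

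**Lemma 4** *There is a set $\mathcal P$ of $O(n\log^6n)$ pairs $(t',y')$, determined by the $u_i$, such that the following hold with probability tending to one, uniformly in the $u_i$.*

*(a) For all $t,y$ and every $w$ adapted to $t$ with $\|w\|\le1$, there are $(t',y')\in\mathcal P$ and $w'$ adapted to $t'$ such that $0\le w'\le w$ and*
$$|w\cdot\xi(y)-w'\cdot\xi(y')|\le C\sqrt{\log n/\log\log n}.$$

*(b) For every $(t',y')\in\mathcal P$ and every union $I$ of at most two intervals of indices, $|\sum_{i\in I}\xi_i(y')|\le3\sqrt{|I|\log n}$.*

**Lemma 5** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $z_i$ be independent and centred, each with values in an interval of length one. Then, for all $t$, $v>0$ and $0<\beta<1$,*
$$\mathbb P\big(2T_t(z)>(1+\varepsilon)\sqrt v+C_\varepsilon\big)\le(e\overline N)^{q\kappa(\beta)}e^{-\beta v/2}.$$

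**Lemma 6** *Let $0<a\le1$, $q\in\{1,2\}$ and $\varepsilon>0$. There are $\tau>0$ and integers $m=m(n)$, with $m\le n^{a-\tau}$ for large $n$, that have the following property.*

*Take at least $c_0n/m$ disjoint blocks of $3m$ consecutive indices, where $c_0>0$ is fixed. To each index $i$ in places $m$ to $2m$ of a block, attach chains of length $m$: any one chain starting at $i$ if $q=1$, and the chains $(i,i-1,\dots)$ and $(i+1,i+2,\dots)$ if $q=2$.*

*Let $\mathcal W$ consist of the nonnegative vectors with $\|w\|\le1$ and $\|w\|_\infty\le n^{-\tau}$ that, for some such $i$, vanish off its chains and are nonincreasing along them. Then, for large $n$ and uniformly in these choices,*
$$\mathbb E\sup_{w\in\mathcal W}w\cdot g\ge\big(\sqrt{c(qa)}-\varepsilon\big)\sqrt{\log n}.$$

*Upper bound in (i).* Let $\beta$ attain the minimum in (5) for $r=qa$. Apply Lemma 5 with $v=(c(qa)+\varepsilon)\log n$ to $\pm\xi(y')$ at $t'$, for every $(t',y')\in\mathcal P$. The total failure probability is at most
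$$n^{1+qa\kappa(\beta)-\beta(c(qa)+\varepsilon)/2+o(1)}=n^{-\beta\varepsilon/2+o(1)}.$$
Lemma 4(a) now gives the bound, since $\varepsilon$ is arbitrary.

*Lower bound in (i).* Fix a small $\varepsilon>0$. By (A3), there is $\rho>0$ such that $|F(t,y)-1/2|\le\varepsilon$ whenever $|t-t_0|\le\rho$ and $|y-y_0|\le\rho$. Suppose $|u_i-t_0|\le\rho$. Each of the events $Y_i\le y_0-\rho$ and $Y_i>y_0+\rho$ then has probability at least $1/2-\varepsilon$. Since $h_H\to0$, the standard deviation $\sigma_i$ of $\eta_i(y_0)$ is at least $1/2-2\varepsilon$ for large $n$.

With probability tending to one, a fixed positive fraction of the indices satisfy $|u_i-t_0|\le\rho$. Cut them into blocks of $3m$ consecutive indices, where $m\le n^{a-\tau}$. At most $2\rho/h_K=o(n/m)$ blocks span a length of $h_K$ or more. Discarding these leaves at least $c_0n/m$ blocks.

Let $\mathcal W$ be any set of nonnegative unimodal vectors supported on these blocks, with norms at most one and entries bounded by a fixed negative power of $n$. We claim that
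$$\sup_{w\in\mathcal W}w\cdot\eta(y_0)\ge\big(\tfrac12-2\varepsilon\big)\,\mathbb E\sup_{w\in\mathcal W}w\cdot g-O_{\mathbb P}(1). \tag{6}$$
Indeed, each $w$ has total variation at most $2\|w\|_\infty$. Summation by parts and Lemma 2, with $p$ large, therefore replace $\eta_i(y_0)$ by $\sigma_ig_i$ with a uniform error $o_{\mathbb P}(1)$. The resulting Gaussian supremum has variance at most $1/4$ by the Gaussian Poincaré inequality. Its mean is at least $(\frac12-2\varepsilon)\mathbb E\sup_{\mathcal W} w\cdot g$ by the Sudakov–Fernique inequality. This proves (6).

Now take $\mathcal W$ from Lemma 6, using the first $m$ places of the chains of $t=u_i$. These chains stay in the block of $i$, and hence in the window of $t$. So the left side of (6) is at most $\Delta_n$, and the lower bound follows.

*Upper bound in (ii).* A normalized weight vector $w$ with $k$ nonzero entries satisfies $\|w\|_\infty\le C_K/\sqrt k$, where $C_K=K(0)/K(1)$. Take $w'$ and $(t',y')$ from Lemma 4, and fix a large power of two $D$. If $k\le D$, then $|w'\cdot\xi(y')|\le\sqrt D$.

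Otherwise, let $k'\in[k,2k)$ be a power of two. Cut the first $k'$ places of the chain of $t'$ into $D$ equal runs, padding with zeros if necessary. On each run, let $w''$ equal the last value of $w'$, rounded down to a multiple of $1/(D\sqrt{k'})$. Then $w'-w''$ is nonnegative and nonincreasing on each run, and its $D$ initial values sum to at most $(2C_K+1)/\sqrt{k'}$. Abel's inequality and Lemma 4(b) give
$$|(w'-w'')\cdot\xi(y')|\le3(2C_K+1)\sqrt{D^{-1}\log n}.$$
For each pair in $\mathcal P$ there are only $O(\log n)$ possible vectors $w''$, all of norm at most one. Hoeffding's inequality gives $\mathbb P(|w''\cdot\xi(y')|>u)\le2e^{-2u^2}$. Take $u^2=(\frac12+\varepsilon)\log n$, apply a union bound, and let $D\to\infty$ and $\varepsilon\to0$.

*Lower bound in (ii).* Use the blocks above with $m=\lfloor n^\tau\rfloor$ and $\tau$ small. In each block, put $t$ at the $m$th observation and choose the bandwidth so that exactly $m$ observations receive weight. The normalized weight vectors have disjoint supports and entries at most $C_K/\sqrt m$. For this family,
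$$\mathbb E\sup_w w\cdot g\sim\sqrt{2(1-\tau)\log n}.$$
Apply (6), and let $\tau$ and $\varepsilon$ tend to zero. $\square$

**Remark 1** The gap between (i) and (ii) does not come from windows with only a few observations. The vectors constructed in Lemma 6 are constant over a number of nearest observations that grows like a power of $n$. Theorem 2 determines the leading constant only; we claim no limit law for a recentred $\Delta_n$.

### 3.3 Applications

**Corollary 1** *Under the assumptions of Theorem 1, let $\widehat\sigma^2=\widehat F_{K_0}(1-\widehat F_{K_0})$ for one fixed $K_0\in\mathcal K$. Let $z_{\gamma/2}$ be the upper $\gamma/2$ standard normal quantile. With asymptotic probability at least $1-\gamma$, all the intervals*
$$\widehat F_K(t,y)\pm\Big(\sqrt{\tfrac12\log N}+\tfrac{\sqrt3}{2}z_{\gamma/2}\Big)\frac{\widehat\sigma}{\sqrt{\nu_K(t)}},\qquad K\in\mathcal K,$$
*contain $F(t,y)$. Each side fails with asymptotic probability exactly $\gamma/2$.*

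**Proof.** Since $\nu_{K_0}\ge N/C_{K_0}^2$, we have $\widehat\sigma-\sigma=O_{\mathbb P}(N^{-1/2})$. Apply Theorem 1 with both signs. $\square$

**Corollary 2** *Assume (A1)–(A4), $a<1$ and $nh_K\delta_n^2=o(\log n)$. Consider the event that*
$$|\widehat F_K(t,y)-F(t,y)|\le\lambda\sqrt{\log n/\nu_K(t)}$$
*for all $K$, all $y$ and all $t$ with $\nu_K(t)>0$. Its probability tends to one if $\lambda>\frac12\sqrt{c(qa)}$, and to zero if $\lambda<\frac12\sqrt{c(qa)}$.*

**Proof.** The normalized bias is at most $C\delta_n\overline N^{1/2}=o_{\mathbb P}(\sqrt{\log n})$. Apply Theorem 2(i). $\square$

For example, with symmetric weights, $b_1=1$, $h_K=n^{-1/3}$ and sufficiently small $h_H$, the critical value is $\frac12\sqrt{c(2/3)}\approx0.94$.

The same lemmas give the constant for unimodal regression.

**Corollary 3** *Let $\widehat\mu$ be the least squares fit of a unimodal sequence to $\mu+g\in\mathbb R^n$, where $\mu$ is constant. Then*
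$$\|\widehat\mu-\mu\|^2/\log n\longrightarrow1+3\sqrt3$$
*in probability and in $L^1$.*

**Proof.** By translation, take $\mu=0$. Let $\mathcal D$ be the cone of nonincreasing sequences of arbitrary sign. Then
$$\max_{w\in\mathcal D}\big(2w\cdot z-\|w\|^2\big)=T(z_1,\dots,z_N)^2+T(-z_N,\dots,-z_1)^2.$$
For the inequality $\le$, split $w$ into its positive and negative parts and use (3). For $\ge$, subtract the two maximizers and note that their inner product is nonnegative.

A sequence is unimodal exactly when, for some $i$, it is nondecreasing on $1,\dots,i$ and nonincreasing on $i+1,\dots,n$. Hence
$$\|\widehat\mu\|^2=\max_{0\le i\le n}\big\{Q_i+T(-g_1,\dots,-g_i)^2+T(-g_n,\dots,-g_{i+1})^2\big\},$$
where $Q_i=T(g_i,\dots,g_1)^2+T(g_{i+1},\dots,g_n)^2$.

By (4) and a union bound, $\max_iQ_i\le(3\sqrt3+o_{\mathbb P}(1))\log n$. Lemma 6 with $a=1$ and $q=2$, together with the Gaussian Poincaré inequality, gives the reverse bound even when $i$ is restricted to $[n/4,3n/4]$.

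Each of the other two terms is monotone in $i$. By Lemma 1, each is at most $(\frac12+o_{\mathbb P}(1))\log n$ uniformly in $i$, and at least $(\frac12-o_{\mathbb P}(1))\log n$ uniformly on $[n/4,3n/4]$. This proves convergence in probability. The exponential moments (4) give uniform integrability. $\square$

## 4 Proofs of the technical lemmas

**Proof of Lemma 3.** Apply Lemma 2 with $p=3$, independently on each block $2^j\le k<2^{j+1}$. Let $D_j$ be the largest absolute partial sum of $z_k-\sigma g_k$ within block $j$. Doob's inequality controls the terms $(\sigma_k-\sigma)g_k$, so
$$(\mathbb ED_j^2)^{1/2}\le C\big(2^{j/3}+\delta2^{j/2}\big).$$
Let $w$ attain the maximum in (3) for $z$. By (3) and Abel's inequality,
$$T(z)^2-T(\sigma g)^2\le2\,w\cdot(z-\sigma g)\le2\sum_jw_{2^j}D_j.$$

Suppose $w_k>0$, and let $l$ be the last index with $w_l=w_k$. Adding a small constant of either sign to $w_1,\dots,w_l$ keeps $w$ in the cone. Optimality therefore gives
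$$S_l:=z_1+\dots+z_l=w_1+\dots+w_l\ge lw_k.$$
Thus $w_k\le\max_{l\ge k}|S_l|/l$. Doob's inequality on dyadic ranges gives $\mathbb Ew_k^2\le16/k$. By Cauchy–Schwarz,
$$\mathbb E\big(T(z)^2-T(\sigma g)^2\big)_+\le C\sum_{j:\,2^j\le N}\big(2^{-j/6}+\delta\big).$$
The same argument applies with $z$ and $\sigma g$ exchanged. $\square$

**Proof of Lemma 4.** Put $\varrho=(\log n)^{-2}$.

*Step 1: a fine grid of responses.* Partition $\mathbb R$ according to the value of $\lfloor n\sum_iF(u_i,y)\rfloor$. This gives at most $n^2+1$ intervals. Choose a point in each, and call the resulting set $\mathcal Y$.

For one such interval $E$, let $E^*$ be the union of the sets $(y,y']$ with $y,y'\in E$. Then $\sum_i\mathbb P(Y_i\in E^*)\le1/n$. So $E^*$ contains three or more observations with probability at most $n^{-3}$. With probability tending to one, every $y$ therefore has a point $y_1\in\mathcal Y$ with
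$$\|\xi(y)-\xi(y_1)\|_1\le3.$$
Replacing $y$ by $y_1$ changes $w\cdot\xi$ by at most $3$.

By Hoeffding's inequality and a union bound, with probability tending to one,
$$\Big|\sum_{i\in I}\xi_i(y)\Big|\le2\sqrt{|I|\log n}$$
for all intervals $I$ and all $y\in\mathcal Y$. This gives (b), since all responses in $\mathcal P$ will belong to $\mathcal Y$.

*Step 2: the locations.* For one-sided and two-piece weights there are at most $n+1$ systems of chains. Choose one $t'$ for each system and take $w'=w$.

For symmetric weights, let $I_k(t)$ be the set of the $k$ nearest observations. Its left endpoint is
$$1+\#\{j\le n-k:\ u_j+u_{j+k}<2t\},$$
which is nondecreasing in $t$. Define $k_1=1$ and $k_{j+1}=k_j+\max(1,\lfloor\varrho k_j\rfloor)$, and keep the $O(\log^3n)$ terms that are at most $\overline N$. By monotonicity, the family $(I_{k_j}(t))_j$ takes only $O(n\log^3n)$ values as $t$ varies. Choose one representative $t'$ for each value.

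Let $w_1\ge w_2\ge\cdots$ be the entries of $w$ along the chain of $t$, with $w_{\overline N+1}=0$. Let $k^-$ be the largest grid point not exceeding $k$, so that $k-k^-\le\varrho k$. We have
$$w=\sum_k(w_k-w_{k+1})\mathbf 1_{I_k(t)},$$
and we put
$$w'=\sum_k(w_k-w_{k+1})\mathbf 1_{I_{k^-}(t)}.$$
Then $0\le w'\le w$, and $w'$ is adapted to the representative $t'$. Each set $I_k(t)\setminus I_{k^-}(t)$ is a union of at most two intervals. By Step 1,
$$|(w-w')\cdot\xi(y_1)|\le3\sqrt{\varrho\log n}\,\sum_k(w_k-w_{k+1})\sqrt k\le3\sqrt{\varrho\log n}\,\sum_k\frac{w_k}{\sqrt k}=O(1).$$
The last step uses Cauchy–Schwarz and $\|w\|\le1$.

*Step 3: a coarse grid of responses.* Fix a representative $t'$, and put
$$\Phi(y)=\sum_\pi\sum_k\frac{F(u_{\pi_k},y)}k,$$
where $\pi$ runs over its chains. Divide $\mathcal Y$ into $O(\log^3n)$ groups according to the value of $\lfloor\Phi(y)/\varrho\rfloor$. Choose one $y'$ in each group. The pairs $(t',y')$ so obtained form $\mathcal P$.

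Let $y_1$ be in the group of $y'$, and let $z$ be $\pm(\xi(y_1)-\xi(y'))$ read along one chain. Its coordinates are independent, centred and bounded by one. All the functions $F(u_i,\cdot)$ are nondecreasing, so
$$\sum_{k\le l}\mathbb Ez_k^2\le l\,|\Phi(y_1)-\Phi(y')|\le\varrho l\qquad\text{for every }l.$$

Put $S_l=z_1+\dots+z_l$ and $M_\lambda=\max_{l\ge0}(S_l-\lambda l)$. For $f\in\mathcal C_N$,
$$2f\cdot z-\|f\|^2=2\int_0^\infty\sum_{k:\,f_k>\lambda}(z_k-\lambda)\,d\lambda\le2\int_0^\infty M_\lambda\,d\lambda.$$
Since $M_\lambda\le n$, and $M_\lambda=0$ for $\lambda\ge1$, formula (3) gives
$$T(z)^2\le2+2\int_{1/n}^1M_\lambda\,d\lambda.$$

Let $\vartheta=\vartheta_\lambda=\log(1+\lambda/\varrho)$. Then
$$\log\mathbb Ee^{\vartheta z_k}\le(e^\vartheta-1-\vartheta)\,\mathbb Ez_k^2\le\frac{\vartheta\lambda}{\varrho}\,\mathbb Ez_k^2.$$
So $e^{\vartheta(S_l-\lambda l)}$ is bounded by a nonnegative martingale of mean one. The maximal inequality gives $\mathbb P(\vartheta M_\lambda>u)\le e^{-u}$, and hence $\mathbb Ee^{\vartheta M_\lambda/2}\le2$.

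Put $\Lambda=\int_{1/n}^1d\lambda/\vartheta_\lambda$. Jensen's inequality for the probability measure $d\lambda/(\Lambda\vartheta_\lambda)$, followed by Markov's inequality, gives
$$\mathbb P\big(T(z)^2>2+4\Lambda u\big)\le2e^{-u}.$$
Splitting the integral at $\sqrt\varrho$ and using $1/\log(1+x)\le1+1/x$, we find
$$\Lambda\le\sqrt\varrho+\varrho\log n+\frac2{\log(1/\varrho)}=O\Big(\frac1{\log\log n}\Big).$$
Take $u=5\log n$. A union bound over the $O(n^3\log^3n)$ choices of $t'$, $y_1$, chain and sign shows that, with probability tending to one,
$$|w'\cdot(\xi(y_1)-\xi(y'))|\le C\sqrt{\log n/\log\log n}$$
in all cases. Together with Steps 1 and 2, this proves (a). $\square$

**Proof of Lemma 5.** We first show that there is $m=m(\varepsilon)$ such that every sum $V=2m^{-1/2}(z_1+\dots+z_m)$ of variables as in the lemma is dominated by $(1+\varepsilon)g_1$ in the convex order. The means agree and the class of such sums is closed under change of sign. It therefore suffices to prove
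$$\mathbb E(V-u)_+\le\mathbb E((1+\varepsilon)g_1-u)_+\qquad(u\ge0). \tag{7}$$

Hoeffding's inequality gives $\mathbb P(V>u)\le e^{-u^2/2}$. This is at most $\mathbb P((1+\varepsilon)g_1>u)$ for $u\ge u_0(\varepsilon)$, and integration proves (7) in that range.

Suppose (7) failed for arbitrarily large $m$, at points $u_m\le u_0$. Along a subsequence, $u_m\to u$ and $\operatorname{Var}V\to s^2\le1$. The central limit theorem and uniform integrability would give
$$\mathbb E(V-u_m)_+\to\mathbb E(sg_1-u)_+<\mathbb E((1+\varepsilon)g_1-u)_+,$$
a contradiction. Hence a suitable $m$ exists.

Cut each chain into runs of length $m$, padding with zeros. Let $\overline z$ be the vector of run sums divided by $\sqrt m$. For $w\in\mathcal C_N$ with $\|w\|\le1$, replace $w$ on each run by its last value. This does not increase $\|w\|$. By telescoping, it changes $w$ by at most $mw_1\le m$ in the $\ell^1$ norm. Therefore
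$$T(z)\le T(\overline z)+m.$$

The function $e^{\beta T^2/2}$ is convex. Replace the independent coordinates of $2\overline z/(1+\varepsilon)$ by standard normal variables, one at a time. By (4),
$$\mathbb E\exp\Big\{\frac\beta2\,T\Big(\frac{2\overline z}{1+\varepsilon}\Big)^2\Big\}\le(e\overline N)^{\kappa(\beta)}.$$
The $q$ chains are disjoint and hence independent. Markov's inequality gives the lemma with $C_\varepsilon=3m$. $\square$

**Proof of Lemma 6.** Put $r=qa$, choose $\alpha\in(1/2,c(r)/r)$, and define
$$I(\alpha)=\sup_{\beta<1}\{\alpha\beta/2-\kappa(\beta)\}.$$
Since $\kappa'(0)=1/4$ and $\kappa'(1-)=\infty$, the supremum is attained in $(0,1)$. By (5), $rI(\alpha)<1$.

By (4), $\log\mathbb Ee^{\beta T(g)^2/2}/\log R\to\kappa(\beta)$ for $g\in\mathbb R^R$ and all $\beta<1$. The function $\kappa$ is smooth and steep. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives
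$$p_R:=\mathbb P\big(T(g)^2\ge\alpha\log R\big)\ge R^{-I(\alpha)-o(1)}. \tag{8}$$

Fix an integer $J\ge2$ and set
$$L=\lceil\log n\rceil,\qquad R=\lfloor n^{a/(J+2)}\rfloor,\qquad m_j=(LR)^{j+1},\qquad \ell_j=m_j/R\quad(1\le j\le J).$$
Thus $\ell_{j+1}=Lm_j$. We take $m=m_J$ and $\tau=a/(3J+6)$.

*Step 1: a tree of centres.* In each block, use as centres the indices in places
$$m+4\sum_{j<J}d_jm_j,\qquad d_j\in\{0,\dots,R-1\}.$$
For $L\ge8$, we have $4\sum_{l<j}(R-1)m_l\le m_j$. In particular, these places lie between $m$ and $2m$.

The node $v_j(i)$ of a centre $i$ at level $j$ consists of its block and its digits $d_j,\dots,d_{J-1}$. Nodes at level $J$ are blocks, and nodes at level $1$ are single centres. Each node above level $1$ has $R$ children. For centres in the same block,
$$v_j(i)=v_j(i')\ \Rightarrow\ |i-i'|\le m_j,\qquad v_j(i)\ne v_j(i')\ \Rightarrow\ |i-i'|\ge3m_j. \tag{9}$$

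*Step 2: two Gaussian processes.* Let $\mathcal F_j$ consist of the vectors in $\mathcal C_{m_j}$ that have norm at most one and are constant on each of the $R$ successive runs of length $\ell_j$.

An index $\omega$ consists of a centre $i$ and vectors $f_{js}\in\mathcal F_j$, for $j\le J$ and $s\le q$. Let $f^i_{js}\in\mathbb R^n$ be $f_{js}$ laid along the $s$th chain of $i$. Take independent standard normal vectors $g^{v,s}\in\mathbb R^{m_j}$, one for each node $v$ at level $j$ and each $s$. Define
$$w_\omega=\frac1{\sqrt{qJ}}\sum_{j,s}f^i_{js},\qquad Z_\omega=w_\omega\cdot g,\qquad Z^*_\omega=\frac1{\sqrt{qJ}}\sum_{j,s}f_{js}\cdot g^{v_j(i),s}.$$

Let $j<k$. If $f$ has at most $m_j$ nonzero entries and $f'$ is constant on runs of length $\ell_k$ along some chain, then
$$|f\cdot f'|\le\|f\|_1\|f'\|_\infty\le\sqrt{m_j/\ell_k}\,\|f\|\|f'\|\le L^{-1/2}\|f\|\|f'\|. \tag{10}$$
Put $\gamma_0=qJL^{-1/2}$, which tends to zero. By (10), $\|w_\omega\|^2\le1+\gamma_0$. Also $\|w_\omega\|_\infty\le\sqrt{qJ/\ell_1}\le n^{-\tau}$ for large $n$. Hence
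$$w_\omega/\sqrt{1+\gamma_0}\in\mathcal W. \tag{11}$$

*Step 3: comparison.* Suppose $\omega$ and $\omega'$ have the same centre. Applying (10) to the differences $f_{js}-f'_{js}$ gives
$$\mathbb E(Z_\omega-Z_{\omega'})^2\ge(1-\gamma_0)\,\mathbb E(Z^*_\omega-Z^*_{\omega'})^2.$$

Now suppose their centres $i$ and $i'$ differ. We claim that
$$\operatorname{Cov}(Z_\omega,Z_{\omega'})\le\operatorname{Cov}(Z^*_\omega,Z^*_{\omega'})+\gamma,\qquad \gamma=\gamma_0+1/J. \tag{12}$$
For different blocks, both covariances vanish. Otherwise, let $j^*$ be the lowest level at which the two nodes agree. The inner product of $f^i_{js}$ with $(f'_{ks'})^{i'}$ is bounded as follows.

* If $j\ne k$, it is at most $L^{-1/2}$, by (10).
* If $j=k<j^*$, it vanishes, because the supports are disjoint by (9).
* If $j=k\ge j^*$ and $s=s'$, it is at most $f_{js}\cdot f'_{js}$, by the rearrangement inequality. This holds whatever the two chains are.
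* If $j=k\ge j^*$ and $s\ne s'$, the chains run in opposite directions and share at most $|i-i'|\le m_{j^*}$ indices. For $j>j^*$, the inner product is at most $m_{j^*}/\ell_j\le1/L$. The two terms with $j=j^*$ are each at most one.

The last case occurs only for $q=2$. Summing and dividing by $qJ$ proves (12).

All the vectors are nonnegative, so $\operatorname{Var}Z_\omega\ge\operatorname{Var}Z^*_\omega$. Let $\zeta_i$ be further independent standard normal variables, one for each centre. By the preceding bounds, the mean square increments of $Z_\omega+\sqrt\gamma\,\zeta_i$ dominate those of $\sqrt{1-\gamma_0}\,Z^*_\omega$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_\omega Z_\omega+\sqrt{2\gamma\log n}\ \ge\ \sqrt{1-\gamma_0}\ \mathbb E\sup_\omega Z^*_\omega. \tag{13}$$

*Step 4: the maximum on the tree.* For a node $v$ at level $j$, put
$$T_{v,s}=\sup_{f\in\mathcal F_j}f\cdot g^{v,s}.$$
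These variables are independent, and each has the law of $T(g)$ with $g\in\mathbb R^R$. Call $v$ *good* if $T_{v,s}^2\ge\alpha\log R$ for every $s$ and its parent, when it has one, is good.

Let $G_j$ count the good nodes at level $j$, and let $A\ge c_0n/m$ be the number of blocks. Then $G_J$ is binomial$(A,p_R^q)$. Given the higher levels, $G_j$ is binomial$(RG_{j+1},p_R^q)$. By (8),
$$\mathbb EG_j=AR^{J-j}p_R^{\,q(J-j+1)}\ge n^{e_j-o(1)},\qquad e_j=1-\frac{(j+1)a+(J-j+1)\,rI(\alpha)}{J+2}.$$
Every $e_j$ is positive, because $a\le1$ and $rI(\alpha)<1$. Chebyshev's inequality and downward induction show that $G_j/\mathbb EG_j\to1$ in probability for each $j$.

With probability tending to one, some centre is therefore good. On that event,
$$\sup_\omega Z^*_\omega\ge\sqrt{qJ\alpha\log R}.$$
The supremum is always nonnegative. Combining this with (11) and (13), we obtain
$$\liminf_{n\to\infty}\frac{\mathbb E\sup_{w\in\mathcal W}w\cdot g}{\sqrt{\log n}}\ \ge\ \sqrt{\frac{r\alpha J}{J+2}}-\sqrt{\frac2J}.$$
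Choosing $\alpha$ close to $c(r)/r$ and $J$ large completes the proof. $\square$
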